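# A Short Proof of Asymptotic Normality for Policy Evaluation in Adaptive Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hadad, Hirshberg, Zhan, Wager and Athey showed that an adaptively weighted average of augmented inverse propensity scores gives asymptotically valid confidence intervals for the value of an arm in an adaptive experiment. We give a short proof of their theorem that invokes no martingale limit theorem. One telescoping sum yields the joint limit of the numerator and denominator of the test statistic, whether or not the outcome model is consistent. The argument needs only a finite outcome variance and allows the assignment probabilities to have a random limit. We also treat their extension to general linear functionals. We show by example that it needs an additional hypothesis, and we prove a corrected version in the same way.

## 1 Introduction

In an adaptive experiment, early outcomes decide how often each treatment is sampled later. The precision of an estimate is then correlated with its error, and the usual $t$-statistic need not be normal. Hadad, Hirshberg, Zhan, Wager and Athey (2021), henceforth HHZWA, remove this difficulty by weighting the observations so that their total variance is stable. Their main theorem (Theorem 2) states that the resulting estimator of an arm's value is consistent and that its studentized error is asymptotically standard normal.

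Their proof rests on two imported results, a martingale central limit theorem and a theorem on quadratic variation, and on three auxiliary lemmas. Its longest step shows that a sum of conditional variances is close to its expectation. That step expands each variance into seven terms, separates the cases of a consistent and an inconsistent outcome model, and controls the remainder both in probability and in mean. A further expansion deals with the estimated standard error.

In this paper, we show that most of this work can be avoided. The argument has three parts.

1. The conditional variance of the $t$-th weighted score factors exactly as $a_tv_t$. The $a_t$ sum to approximately one, and the sequence $v_t$ is bounded and convergent in both of the original cases. No expansion or case distinction is needed.
2. We freeze $v_t$ at a large fixed time and telescope the *joint* characteristic function of the sum and the sum of squares. This calculation replaces both imported theorems. The limit of $v_t$ cancels from the test statistic, so we never compare the conditional variance with its expectation.
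3. The triangle inequality in $\mathbb R^T$ accounts for the estimated mean in the standard error.

The complete proof consists of the calculation (2)–(3) and Appendix B.1. The deepest result it uses is Lévy's continuity theorem. Section 3 turns to other estimands, and Section 4 describes the earlier work on which we draw.

## 2 Evaluating an Arm with Adaptive Weights

At time $t$ the experimenter assigns a treatment $W_t$ and observes $Y_t=Y_t(W_t)$. Let $H^t$ be the history through time $t$, and write $\mathbb E_{t-1}$ for expectation given $H^{t-1}$. A quantity indexed by $t$ is *history-adapted* if it is a function of $H^{t-1}$. The potential outcomes are independent and identically distributed over time. Treatment is sequentially randomized, so $Y_t(w)$ is independent of $(H^{t-1},W_t)$.

We fix an arm $w$ and write

$$Q=\mathbb E[Y_t(w)],\qquad \sigma^2=\operatorname{Var}[Y_t(w)],\qquad e_t=\mathbb P[W_t=w\mid H^{t-1}].$$

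Unmarked sums run over $1\le t\le T$.

### 2.1 Scores and their conditional variance

Given a history-adapted estimate $\hat m_t$ of $Q$, the augmented inverse propensity weighted score is

$$\widehat\Gamma_t=\hat m_t+\frac{\mathbf 1\{W_t=w\}}{e_t}\,(Y_t-\hat m_t).\tag{1}$$

Put $b_t=\hat m_t-Q$. Then

$$\widehat\Gamma_t-Q=\begin{cases}\big(Y_t(w)-Q-(1-e_t)b_t\big)/e_t&\text{if }W_t=w,\\ b_t&\text{otherwise.}\end{cases}\tag{2}$$

The two cases have conditional probabilities $e_t$ and $1-e_t$. Hence $\mathbb E_{t-1}[\widehat\Gamma_t-Q]=0$, and

$$\mathbb E_{t-1}\big[(\widehat\Gamma_t-Q)^2\big]=\frac{\sigma^2+(1-e_t)^2b_t^2}{e_t}+(1-e_t)b_t^2=\frac{v_t}{e_t},\qquad v_t:=\sigma^2+(1-e_t)b_t^2.\tag{3}$$

### 2.2 Normality of the studentized estimator

Let $h_1,\dots,h_T$ be nonnegative history-adapted weights, which may depend on the horizon $T$. The estimator and its estimated variance are

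$$\widehat Q_T=\frac{\sum h_t\widehat\Gamma_t}{\sum h_t},\qquad \widehat V_T=\frac{\sum h_t^2(\widehat\Gamma_t-\widehat Q_T)^2}{(\sum h_t)^2}.\tag{4}$$

The conditions on the weights involve the constant $D_T=\mathbb E[\sum h_t^2/e_t]$, understood to be positive and finite. We keep the names that HHZWA give them.

**Assumption 1** (Infinite sampling). $(\sum h_t)^2/D_T\xrightarrow{p}\infty$.

**Assumption 2** (Variance convergence). $D_T^{-1}\sum h_t^2/e_t\xrightarrow{p}1$.

**Assumption 3** (Bounded moments). $D_T^{-1-\delta/2}\sum h_t^{2+\delta}/e_t^{1+\delta}\xrightarrow{p}0$ for some $\delta>0$.

**Theorem 1.** *Suppose that $0<\sigma^2<\infty$, that every $e_t$ is positive, and that the estimates $\hat m_t$ are uniformly bounded. Let the weights satisfy Assumptions 1–3, and suppose that*

$$(1-e_t)(\hat m_t-Q)^2\ \text{ converges almost surely, possibly to a random limit.}\tag{5}$$

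*Then, as $T\to\infty$,*

$$\widehat Q_T\xrightarrow{p}Q\qquad\text{and}\qquad\frac{\widehat Q_T-Q}{\widehat V_T^{1/2}}\xrightarrow{d}\mathcal N(0,1).$$

This contains Theorem 2 of HHZWA. They assume that $\hat m_t$ converges almost surely to a constant, and that either this constant is $Q$ or $e_t$ converges almost surely. Each alternative implies (5). They also require outcome moments of order greater than two, and convergence in $L_p$ for some $p>1$ in Assumption 2. Neither is needed here.

To see why the theorem should hold, scale the weights so that $D_T=1$. The experiment then has one unit of variance to spend, and observation $t$ uses the share $a_t=h_t^2/e_t$, inflated by the factor $v_t$. For large $k$, this factor is almost known at time $k$. If $T$ is much larger still, almost none of the budget has been spent by then. Seen from time $k$, the weighted sum of centered scores is therefore nearly $\mathcal N(0,v_k)$, and the sum of their squares is nearly $v_k$. Studentizing removes $v_k$.

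## 3 Treatment Effects and Other Targets

HHZWA obtain their Theorem 2 from a statement about general linear functionals, Theorem 5 in their Appendix B. In that statement, $1/e_t$ is replaced by the conditional second moment of a Riesz representer. For the difference between the values of two arms, this moment is $1/e_t(1)+1/e_t(2)$. Even with a perfect outcome model, however, the variance of the score is $\sigma^2(1)/e_t(1)+\sigma^2(2)/e_t(2)$. Stabilizing the first quantity need not stabilize the second.

**Proposition 2.** *There is a two-arm experiment with bounded outcomes and assignment probabilities in $\{1/3,2/3\}$ that satisfies every hypothesis of Theorem 5 of HHZWA, but in which the studentized treatment effect estimate does not converge in distribution to $\mathcal N(0,1)$.*

The remedy is the analogue of (5): the ratio of the two quantities should converge. Under this condition our proof extends to general functionals. Appendix A states the result.

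## 4 Related literature

The estimator, the assumptions and the reduction to a martingale are due to HHZWA, whose proof is the closest to ours. The score comes from Robins, Rotnitzky and Zhao (1994), and variance-stabilizing weights appear in Luedtke and van der Laan (2016).

Later work proves related results under different hypotheses. Bibaut et al. (2021) and Zhan et al. (2021) treat contextual bandits, and Li and Zhao (2026) treat finite populations. These papers proceed by verifying the conditions of a martingale central limit theorem; Bibaut and Kallus (2024) survey that approach. Saco (2026) argues for studentized normality without variance stabilization. Proposition 2 shows that overlap and bounded outcomes alone do not give this conclusion.

The probabilistic ingredients of our proof are classical. Lemma 4 below can be deduced from Hall and Heyde (1980, Theorem 2.23 and Corollary 3.1), and we do not claim its conclusion as new. Its proof adapts the replacement method of Lindeberg (1922) and the compensated characteristic function of Brown (1971). Belloni and Oliveira (2018), following Lalley, also telescope over the remaining variance. Discarding a fixed initial segment comes from the theory of mixing and stable convergence (Rényi, 1958; Aldous and Eagleson, 1978). Our contribution is to combine these devices with the factorization (3), so that one estimate gives both normality and the limit of the standard error.

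The example behind Proposition 2 modifies the two-stage design in the introduction of HHZWA so that their variance convergence assumption holds exactly.

## 5 Discussion

The normality of the adaptively weighted estimator depends on the outcome model only through its boundedness and the scalar sequence $v_t$. Isolating that sequence shortens the proof and identifies the condition needed for other estimands. We have not addressed two questions.

*How accurate is the normal approximation?* Inequality (8) below is a finite-sample bound on characteristic functions. Turning it into a useful bound on coverage error would require rates in (5) and in Assumptions 1–3.

*Which weights should be used when $v_t$ does not converge?* Proposition 2 suggests that weights for treatment effects should reflect the variances of the individual arms. Estimating the score variance, as Bibaut et al. (2021) do, is one way to achieve this.

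## Appendix A. A limit theorem for general scores

Now let the set of treatments be arbitrary, and let $m(w)$ and $\sigma^2(w)$ be the mean and variance of $Y_t(w)$. The target is $\psi(m)$, where $\psi$ is a linear functional with history-adapted Riesz representers $\gamma_t$. This means that $\mathbb E_{t-1}[\gamma_t(W_t)f(W_t)]=\psi(f)$ for every conditionally square-integrable $f$. We omit the argument $W_t$ inside conditional moments.

Given history-adapted estimates $\hat m_t$ of $m$, set

$$\widehat\Gamma_t=\psi(\hat m_t)+\gamma_t(W_t)\big(Y_t-\hat m_t(W_t)\big),\qquad g_t=\mathbb E_{t-1}[\gamma_t^2],\qquad v_t=\operatorname{Var}_{t-1}[\widehat\Gamma_t]/g_t.$$

Define $\widehat Q_T$ and $\widehat V_T$ by (4). In $D_T$ and Assumptions 1–3, replace $1/e_t$ by $g_t$ and $1/e_t^{1+\delta}$ by $\mathbb E_{t-1}|\gamma_t|^{2+\delta}$.

**Theorem 3** (General scores). *Suppose that $\inf_w\sigma^2(w)>0$ and that $\sup_w\mathbb E|Y_t(w)|^{2+\delta}<\infty$ for some $\delta>0$. Suppose also that the $\hat m_t$ are uniformly bounded, that $g_t\ge g_*$ for a constant $g_*>0$, and that Assumptions 1–3 hold. Then:*

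*(a) $\widehat Q_T\xrightarrow{p}\psi(m)$.*

*(b) If $v_t$ converges almost surely, then $(\widehat Q_T-\psi(m))/\widehat V_T^{1/2}\xrightarrow{d}\mathcal N(0,1)$.*

*(c) Let $P_{t-1}$ be the conditional law of $W_t$. Suppose that $\|\hat m_t-m_\infty\|_{L_\infty(P_{t-1})}\to0$ almost surely for some function $m_\infty$, and that either $m_\infty=m$ or $g_t$ converges almost surely in $(0,\infty]$. Then $v_t$ converges almost surely if and only if the following ratio does:*

$$\frac{\mathbb E_{t-1}[\gamma_t^2f]}{\mathbb E_{t-1}[\gamma_t^2]},\qquad\text{where } f=\sigma^2+(m_\infty-m)^2.\tag{6}$$

The suppositions in (c) are the remaining hypotheses of Theorem 5 of HHZWA. Their consistency claim therefore holds as stated, and their normality claim holds once convergence of (6) is added. This extra condition is automatic for a single arm and whenever $f$ is constant. For a treatment effect, it also holds whenever the ratio of the two assignment probabilities converges almost surely in $[0,\infty]$.

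## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Overview.** We first find the joint limit of a martingale and its sum of squares, and then apply it to the weighted scores. In the lemma, $\xi_t$ and $a_t$ may depend on $T$, while $v_t$ does not.

**Lemma 4** (Sums and sums of squares). *Let $v_t\in[0,C]$ be history-adapted, with $v_t\to v$ almost surely. For $t\le T$, let $a_t\ge0$ be history-adapted, and let $\xi_t$ be $H^t$-measurable with $\mathbb E_{t-1}[\xi_t]=0$ and $\mathbb E_{t-1}[\xi_t^2]=a_tv_t$. Suppose that*

$$\sum a_t\xrightarrow{p}1\quad\text{and}\quad\sum\ell_t\xrightarrow{p}0,\qquad\text{where }\ \ell_t:=a_t^2+\mathbb E_{t-1}\big[\xi_t^2(1\wedge|\xi_t|)\big].\tag{7}$$

*Then $(\sum\xi_t,\sum\xi_t^2)\xrightarrow{d}(\sqrt v\,Z,\,v)$, where $Z$ is standard normal and independent of $v$.*

*Proof.* Set $\xi_t$ and $a_t$ to zero whenever $\sum_{s\le t}(a_s+\ell_s)>2$. This rule is history-adapted, and with probability tending to one it changes nothing. We may therefore assume that $\sum(a_t+\ell_t)\le2$. In particular, $\mathbb E\sum\ell_t\to0$.

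Let $S_t$, $U_t$ and $A_t$ be the sums of $\xi_s$, $\xi_s^2$ and $a_s$ over $s\le t$. Fix $u,r\in\mathbb R$ and an integer $k\ge1$. Put $c=ir-u^2/2$ and

$$\Phi_t=\exp\{iuS_t+irU_t+c\,v_k(1-A_t)\},\qquad k\le t\le T.$$

These variables are uniformly bounded. For $t>k$,

$$\Phi_t-\Phi_{t-1}=\Phi_{t-1}e^{-cv_ka_t}\Big(e^{iu\xi_t+ir\xi_t^2}-e^{cv_ka_t}\Big),$$

and the factor before the parentheses is bounded and history-adapted. With constants depending only on $u$, $r$ and $C$, we have

$$e^{iuy+iry^2}=1+iuy+cy^2+O\big(y^2(1\wedge|y|)\big),\qquad e^{cv_ka_t}=1+cv_ka_t+O(a_t^2).$$

The first estimate is Taylor's formula when $|y|\le1$, and holds for $|y|>1$ because each term is then $O(y^2)$. The expression in parentheses thus has conditional mean $c\,a_t(v_t-v_k)+O(\ell_t)$. Summing over $k<t\le T$ gives

$$|\mathbb E\Phi_T-\mathbb E\Phi_k|\le K\Big(\mathbb E\sup_{t>k}|v_t-v_k|+\mathbb E\sum\ell_t\Big),\qquad K=K(u,r,C).\tag{8}$$

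Let $T\to\infty$. Since $A_T\xrightarrow{p}1$, we have $\mathbb E\Phi_T=\mathbb E\,e^{iuS_T+irU_T}+o(1)$. At the other end, $A_k^2\le k\sum\ell_t$, so $\mathbb EA_k\to0$ and $\mathbb ES_k^2=\mathbb EU_k\le C\,\mathbb EA_k\to0$. Hence $\mathbb E\Phi_k\to\mathbb E\,e^{cv_k}$, and

$$\limsup_{T\to\infty}\big|\mathbb E\,e^{iuS_T+irU_T}-\mathbb E\,e^{cv_k}\big|\le K\,\mathbb E\sup_{t>k}|v_t-v_k|.$$

Now let $k\to\infty$. By bounded convergence, the right side tends to zero and $\mathbb E\,e^{cv_k}\to\mathbb E\,e^{cv}=\mathbb E\,e^{iu\sqrt vZ+irv}$. Lévy's continuity theorem finishes the proof. ∎

*Proof of Theorem 1.* Multiplying all weights by a positive constant changes neither (4) nor the assumptions, so take $D_T=1$. Put

$$\xi_t=h_t(\widehat\Gamma_t-Q),\qquad a_t=h_t^2/e_t,\qquad x_t=h_t/e_t.$$

Then $h_t^2\le a_t\le x_t^2$, and Assumptions 1–3 read

$$\sum h_t\xrightarrow{p}\infty,\qquad\sum a_t\xrightarrow{p}1,\qquad L_T:=\sum a_tx_t^\delta\xrightarrow{p}0.$$

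By Section 2.1, $\xi_t$ has conditional mean zero and conditional variance $a_tv_t$. The $v_t$ are uniformly bounded, and by (5) they converge almost surely to some $v\ge\sigma^2$. To apply Lemma 4, it remains to check that $\sum\ell_t\xrightarrow{p}0$.

**Small increments.** Since $(\max_t a_t)^{1+\delta/2}\le L_T$, we have $\sum a_t^2\le(\max_t a_t)\sum a_t\xrightarrow{p}0$.

Let $B$ bound $|b_t|$, and put $R=|Y_1(w)-Q|+B$ and $\rho(x)=\mathbb E[R^2(1\wedge xR)]$. The function $\rho$ is nondecreasing, is at most $\mathbb ER^2$, and tends to zero as $x\downarrow0$. The two cases in (2) give

$$\mathbb E_{t-1}\big[\xi_t^2(1\wedge|\xi_t|)\big]\le e_tx_t^2\rho(x_t)+h_t^2\rho(h_t)\le2a_t\rho(x_t).$$

For any $\varepsilon>0$, splitting according to whether $x_t\le\varepsilon$ yields

$$\sum a_t\rho(x_t)\le\rho(\varepsilon)\sum a_t+\varepsilon^{-\delta}L_T\,\mathbb ER^2=\rho(\varepsilon)+o_p(1).$$

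As $\varepsilon$ is arbitrary, (7) holds. Lemma 4 gives $(S_T,U_T)\xrightarrow{d}(\sqrt vZ,v)$ for $S_T=\sum\xi_t$ and $U_T=\sum\xi_t^2$.

**Consistency.** We have $\widehat Q_T-Q=S_T/\sum h_t\xrightarrow{p}0$, because $S_T$ is bounded in probability.

**Studentization.** The test statistic equals $S_T/N_T$, where $N_T$ is the Euclidean norm of the vector with entries $\xi_t-(\widehat Q_T-Q)h_t$. By the triangle inequality,

$$\big|N_T-U_T^{1/2}\big|\le|\widehat Q_T-Q|\Big(\sum h_t^2\Big)^{1/2}\xrightarrow{p}0,$$

since $\sum h_t^2\le\sum a_t$. Thus $(S_T,N_T)\xrightarrow{d}(\sqrt vZ,\sqrt v)$. As $v\ge\sigma^2>0$, the ratio converges in distribution to $Z$. ∎

### B.2 Proof of Theorem 3

Take $D_T=1$, $a_t=h_t^2g_t$ and $\xi_t=h_t(\widehat\Gamma_t-\psi(m))$. By the Riesz property, $\xi_t$ is $h_t\gamma_t(W_t)(Y_t-\hat m_t(W_t))$ minus its conditional mean. Conditioning on $W_t$ gives

$$g_tv_t=\mathbb E_{t-1}[\gamma_t^2\sigma^2]+\operatorname{Var}_{t-1}[\gamma_t(\hat m_t-m)].\tag{9}$$

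The functions $m$, $\hat m_t$ and $\sigma^2$ are uniformly bounded, so $\inf_w\sigma^2(w)\le v_t\le C$ for some constant $C$.

**Part (a).** We have $\mathbb ES_T^2=\mathbb E\sum a_tv_t\le C$, and so $S_T/\sum h_t\xrightarrow{p}0$.

**Part (b).** For $0<\delta'<\delta$ and $\varepsilon>0$, apply the inequality $y^{2+\delta'}\le\varepsilon^{\delta'}y^2+\varepsilon^{\delta'-\delta}y^{2+\delta}$ to $y=h_t|\gamma_t|$. With Assumption 2, it shows that Assumption 3 persists when $\delta$ is decreased. We may thus use a single $\delta\le1$ there and in the outcome moment bound.

Put $\lambda_t=h_t^{2+\delta}\mathbb E_{t-1}|\gamma_t|^{2+\delta}$, so that $\sum\lambda_t\xrightarrow{p}0$. Jensen's inequality and the outcome moment bound give

$$a_t^{1+\delta/2}\le\lambda_t,\qquad\mathbb E_{t-1}\big[\xi_t^2(1\wedge|\xi_t|)\big]\le\mathbb E_{t-1}|\xi_t|^{2+\delta}=O(\lambda_t).$$

Hence (7) holds and Lemma 4 applies. The studentization step of B.1 completes the argument, now with $\sum h_t^2\le g_*^{-1}\sum a_t$.

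**Part (c).** The conditional standard deviation of $\gamma_t(\hat m_t-m)/\sqrt{g_t}$ is bounded. Replacing $\hat m_t$ by $m_\infty$ changes it by at most $\|\hat m_t-m_\infty\|_{L_\infty(P_{t-1})}$. By (9) and the Riesz property, almost surely

$$v_t=\frac{\mathbb E_{t-1}[\gamma_t^2f]}{g_t}-\frac{\psi(m_\infty-m)^2}{g_t}+o(1).$$

The second term converges under either alternative in (c). ∎

### B.3 Proof of Proposition 2

**The experiment.** Let $Y_t(1)=\pm1$ and $Y_t(2)=\pm2$, with independent fair signs. Take $\psi(m)=m(1)-m(2)$, $\hat m_t=m=0$ and $h_t=1$. Then

$$\widehat\Gamma_t=\gamma_t(W_t)Y_t,\qquad\gamma_t(w)=\frac{\mathbf 1\{w=1\}}{e_t(1)}-\frac{\mathbf 1\{w=2\}}{e_t(2)}.$$

Write $S_n$ and $U_n$ for the sum and the sum of squares of the first $n$ scores. Use $e_t(1)=1/3$, with one exception: for each $n=j!$ with $j\ge2$, if $S_n>0$, use $e_t(1)=2/3$ throughout $n<t\le2n$.

**The hypotheses.** Under both assignment rules, $g_t=9/2$ and $|\gamma_t|\le3$. The ratios in Assumptions 1–3 are therefore $2T/9$, exactly $1$, and $O(T^{-\delta/2})$. In particular, the second converges in every $L_p$. The outcomes are bounded with positive variances, and the outcome model is exact. All hypotheses of Theorem 5 of HHZWA hold.

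**The limit.** The scores are bounded and conditionally centered. Their conditional variance is $9$ when $e_t(1)=1/3$ and $27/2$ when $e_t(1)=2/3$.

Let $n=j!\to\infty$ and $T=2n$. Apart from the first $2(j-1)!=o(n)$ scores, those up to time $n$ are independent and identically distributed with variance $9$. The initial scores contribute $o(n)$ to both $U_n$ and the variance of $S_n$. Thus $S_n/\sqrt n\xrightarrow{d}\mathcal N(0,9)$ and $U_n/n\xrightarrow{p}9$.

Given $H^n$, the next $n$ scores are independent draws from one of two fixed laws, selected by whether $S_n>0$. By the ordinary central limit theorem and law of large numbers, the studentized statistic $S_T/(U_T-S_T^2/T)^{1/2}$ converges in distribution along this subsequence to

$$\mathbf 1\{Z_1\le0\}\,\frac{Z_1+Z_2}{\sqrt2}+\mathbf 1\{Z_1>0\}\,\frac{\sqrt2\,Z_1+\sqrt3\,Z_2}{\sqrt5},$$

where $Z_1$ and $Z_2$ are independent standard normal variables. This limit has mean $(\sqrt{2/5}-\sqrt{1/2})/\sqrt{2\pi}\ne0$, so it is not standard normal. ∎

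The example also locates the gap in Appendix C.1 of HHZWA. The variance convergence step there bounds the relative $L_p$ fluctuation of $\sum h_t^2\mathbb E_{t-1}[\gamma_t^2f]$ by a multiple of that of $\sum h_t^2\mathbb E_{t-1}[\gamma_t^2]$. In our example the second sum is deterministic and the first is not. For a single arm only one value of $f$ enters, and that bound is valid.
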